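# Sensitivity to pessimism in ambiguous POMDPs: Sharp thresholds and the role of convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Ambiguous Partially Observable Markov Decision Process (APOMDP), the decision maker weights the worst and the best of finitely many models by $\alpha$ and $1-\alpha$. This paper asks how precisely the pessimism level $\alpha$ must be known. Take rewards in $[0,1]$, a discount factor $\beta$, and $\alpha$ away from 0 and 1. An elementary argument shows that errors much smaller than $\sqrt{1-\beta}$ are harmless. If the state is observed, the tolerance does not shrink with $\beta$ at all.

We show that hidden states make the elementary bound sharp. For every $\alpha_0\in(0,1)$ there is a single finite APOMDP, with three arbitrarily close models, whose normalized value falls from nearly 1 to nearly 0 between $\alpha_0-K\sqrt{1-\beta}$ and $\alpha_0$, for a constant $K$ and all $\beta$ near one. Two models suffice if and only if $\alpha_0>1/2$. Such a threshold requires a non-convex value function: with $n$ states and convex values, the sensitivity to $\alpha$ is at most of order $(1-\beta)^{-1/2+1/(100n)}$. A convex twelve-state family, with transitions depending on $\beta$, reaches order $(1-\beta)^{-1/4}$.

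*JEL classification:* C61; C73; D81; D83

*Keywords:* POMDP; Model ambiguity; Pessimism level; Sharp threshold; Information aversion

## 1. Introduction

Saghafian (2018) introduced APOMDPs for a decision maker (DM) who neither sees the state nor knows which model in a "cloud" governs it. The DM's attitude is summarized by the weight $\alpha$ on the worst model. In practice this number is elicited or tuned, so it is known only approximately.

That paper offers two kinds of reassurance. Its Example 3 finds that performance varies little near the best $\alpha$, and its Proposition 7 concerns the stability of policy regions in an unspecified neighborhood of that level. Neither says how large an error can be tolerated, or whether a more patient DM can tolerate less.

We answer this question by studying how fast the normalized value can change with $\alpha$. The table gives the worst-case order as the effective horizon $\Lambda=1/(1-\beta)$ grows, for interior $\alpha$ and a fixed, sufficiently large number $n$ of states.

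| Class of APOMDPs | Sensitivity to $\alpha$ |
|---|---|
| Observed states | bounded (essentially known) |
| Hidden states, convex value function | between $\Lambda^{1/4}$ and $\Lambda^{1/2-1/(100n)}$ |
| Hidden states, no restriction | exactly $\Lambda^{1/2}$ |

The last row is the main result (Theorem 1). One can read $\alpha$ as the bias of a coin that hands the choice of model to an adversary or to an ally. A statistician with unlimited memory who sees $\Lambda$ tosses can locate this bias to within about $\Lambda^{-1/2}$, and no better. We show that one finite APOMDP is as discriminating as that statistician, at all long horizons.

The mechanism is aversion to information. The system has too few states to count the tosses, so the DM keeps the count and is rewarded when it is high. He would like to exaggerate. However, every misreport reveals a little about a hidden variable that he prefers not to learn, while truthful reports reveal nothing.

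Preferring not to learn is a failure of convexity in the belief. Theorem 2 shows that some such failure is necessary. The conditions that Saghafian (2018) imposes to obtain convexity therefore have a second benefit: they limit the damage from a misjudged $\alpha$.

Section 2 discusses related work, and Section 3 gives the framework and two benchmarks. Section 4 constructs the threshold, Section 5 treats convex value functions, and Section 6 concludes. Proofs are in Appendix A.

## 2. Literature review

The $\alpha$-maximin criterion is studied by Ghirardato et al. (2004). Its coin interpretation appears in Section 7 of Saghafian (2018), and makes an APOMDP a random-turn game in the spirit of Peres et al. (2007).

With observed states, sensitivity is controlled by the number of states. Hellman and Cover (1970) show that an automaton needs order $1/w$ states to detect a change $w$ in an interior coin bias. Solan (2003) gives perturbation bounds for finite stochastic games that are uniform in the discount factor. Our Proposition 2 is an instance of these ideas. Aaronson and Drucker (2011) escape the Hellman–Cover bound with quantum automata tuned to $w$.

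With hidden states, the closest results are that long-run values can be discontinuous in the transition probabilities, even when supports are fixed (Gimbert and Oualhadj, 2010; Chatterjee et al., 2022). Those perturbations change the law of hidden events. A change in $\alpha$ alters no kernel and no Bayesian update, only the frequency of a public event. Demirci et al. (2025) give upper bounds for kernel perturbations, and Ziliotto (2016) shows that values of games with hidden states can oscillate in $\beta$. We know of no earlier determination of the worst-case sensitivity to $\alpha$.

Several ingredients are borrowed. Encoding a word in a probability goes back to Rabin (1963). Finite-state checking of long computations is due to Freivalds (1981) and Condon and Lipton (1989), whose methods incur an exponential slowdown; ours must lose only a constant factor. Information aversion under ambiguity is well known (see Siniscalchi, 2011). Budgeting revelation by the variation of the posterior follows Aumann and Maschler (1995). The geometry of our encoding resembles Whitney's (1935) function that is non-constant on a connected set of critical points. Differentiating in the bias of a coin is the idea of Russo's (1981) formula.

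## 3. The APOMDP framework

There are $n$ states, finite sets of actions and observations, and a finite cloud $\mathscr M$ of models. Under action $a$ and model $m$, the state moves from $i$ to $j$ with probability $p^a_{ij}(m)$, and $o$ is then observed with probability $r^a_{jo}(m)$. The Bayesian update of the belief $\pi$ is $T(\pi,a,o,m)$.

Throughout, the reward vectors $g^a$ lie in $[0,1]^n$, $\beta\in(0,1)$, and $\lambda=1-\beta$. For $q\in\mathbb R^{\mathscr M}$ let
$$I_\alpha(q)=\alpha\min_m q_m+(1-\alpha)\max_m q_m .$$
The normalized value $v=(1-\beta)V_\infty$ is the unique bounded solution of
$$v(\pi,\alpha)=\max_a\Big\{\lambda\,\pi\cdot g^a+\beta I_\alpha\big(h(\pi,a,\cdot,\alpha)\big)\Big\},\tag{1}$$
where
$$h(\pi,a,m,\alpha)=\sum_o \Pr\{o\mid\pi,a,m\}\,v(T(\pi,a,o,m),\alpha).$$

A stationary policy attaining the maximum in (1) is an $H^\alpha$ policy. Any stationary policy is evaluated by (1) with its action in place of the maximum. An APOMDP is *$\epsilon$-tight* if no two models differ by more than $\epsilon$ in any product $p^a_{ij}(m)r^a_{jo}(m)$.

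Consider the following game. In each period the DM chooses an action. A coin then selects an adversary, with probability $\alpha$, or an ally, who chooses the model. Everything except the state and the realized rewards is public. Let $\sigma$ be a joint strategy of the DM and the ally, $\tau$ a strategy of the adversary, and $J_\alpha(\sigma,\tau)$ the expected normalized reward from $\pi$.

**Lemma 1** *(Game representation).* *The value is non-increasing in $\alpha$. If $\sigma_\alpha$ and $\tau_\alpha$ are stationary strategies attaining the maxima and minima in (1), then for all history-dependent $\sigma$ and $\tau$,*
$$J_\alpha(\sigma,\tau_\alpha)\le v(\pi,\alpha)\le J_\alpha(\sigma_\alpha,\tau).$$

This yields two benchmarks. Write $d_{TV}$ for total variation distance and $\operatorname{logit}\alpha=\log\frac{\alpha}{1-\alpha}$.

**Proposition 1** *(Universal bound).* *In every APOMDP,*
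$$|v(\pi,\alpha)-v(\pi,\alpha')|\le\lambda\sum_{t\ge0}\beta^t d_{TV}\big(\mathrm{Bin}(t,\alpha),\mathrm{Bin}(t,\alpha')\big)\le\frac{|\arcsin\sqrt\alpha-\arcsin\sqrt{\alpha'}|}{\sqrt{1-\beta}} .$$
*The same bounds apply to the loss of a DM with pessimism $\alpha$ who follows an $H^{\alpha'}$ policy.*

**Proposition 2** *(Observed states).* *If every observation reveals the new state, then for every $\beta$ and all $\alpha,\alpha'\in(0,1)$,*
$$|v(\pi,\alpha)-v(\pi,\alpha')|\le\tfrac{n+1}{4}\,|\operatorname{logit}\alpha-\operatorname{logit}\alpha'| .$$

**Remark 1** *(Policy regions).* We measure robustness through values because the exact local invariance of policy regions in Proposition 7 of Saghafian (2018) does not hold for every APOMDP. Take two states, two models, one period, and terminal reward $(1,0)$. Action 1 pays $(1,0)$ and leads to state 2. Action 2 pays nothing and leads to state $m$ under model $m$. The boundary $\pi_1=\beta(1-\alpha)$ between the two regions moves with $\alpha$.

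## 4. A sharp threshold in the pessimism level

**Theorem 1** *(Sharp threshold).* *Let $\alpha_0\in(0,1)$ and $\epsilon\in(0,1/2)$. Suppose $|\mathscr M|\ge3$, or $|\mathscr M|=2$ and $\alpha_0>1/2$. There are a finite $\epsilon$-tight APOMDP with $|\mathscr M|$ models, a belief $\pi_0$, and a constant $K$, none depending on $\alpha$ or $\beta$, such that for every $\beta$,*
$$v(\pi_0,\alpha)\le\epsilon\quad\text{if }\alpha\ge\alpha_0,\qquad\qquad v(\pi_0,\alpha)\ge1-\epsilon\quad\text{if }0\le\alpha\le\alpha_0-K\sqrt{1-\beta}.$$

By Proposition 1, the width of this window is optimal up to the constant $K$.

The threshold also affects decisions. Let the DM first choose between entering this problem and receiving $2\epsilon$ forever. An $H^{\alpha_0}$ policy takes the sure reward. A DM with pessimism $\alpha_0-K\sqrt{1-\beta}$ who follows it loses at least $\beta(1-3\epsilon)$.

The APOMDP consists of a counting phase and, if the DM passes it, a final bet. Only the bet pays any reward. We prove the two bounds with $4\epsilon$ in place of $\epsilon$, which suffices.

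### 4.1. The final bet

A hidden *secret* $\theta$ is drawn uniformly from a finite set $\Theta$ at the outset and never changes. For a belief $p$ about it, let $Q(p)=1-\sum_\theta p_\theta^2$ measure the remaining uncertainty.

The bet lasts $d$ periods, during which actions have no effect and observations are uninformative. In each period the current model is entered in a hidden record with probability $\epsilon$, and a blank is entered otherwise. The state then becomes absorbing, with reward $G(\theta,\text{record})\in\{0,1\}$ per period.

Entering the bet with belief $p$ is worth $\beta^d\Gamma_\alpha(p)$. Here $\Gamma_\alpha(p)$ is obtained from $\mathbb E[G\mid m_1,\dots,m_d]$ by applying $I_\alpha$ successively in $m_d,\dots,m_1$.

**Lemma 2** *(A bet that rewards ignorance).* *Under the assumptions of Theorem 1, one can choose $\Theta$, $d$ and $G$ so that $\Gamma_{\alpha_0}(p)\le\epsilon+Q(p)$ for all $p$, and $\Gamma_\alpha(\mathrm{uniform})\ge1-\epsilon$ for all $\alpha\le\alpha_0$.*

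### 4.2. The counting phase

Let $B=32$ and $c=\epsilon^3/(75|\Theta|^2)$. A *word* $u=u_1\dots u_k$ is a string of digits in $\{0,\dots,B-1\}$, least significant first. Its length is $|u|=k$, and its *position* is
$$x(u)=\sum_{i=1}^k u_iB^{\,i-1-k}\in[0,1).$$
A word of position zero, including the empty word, is *null*. Let $u^\pm$ be the word of length $k$ with position $x(u)\pm B^{-k}$ modulo 1. Its $i$th digit depends only on $u_i$ and on whether the earlier digits are all $B-1$ or all $0$.

The actions are the 32 digits, *pad*, and *end*. A *round* is any string of digits and pads, closed by *end*. Its digits form the *written word* $u$. Each round inherits a *stored word* $z$, initially empty. The rules are as follows.

1. **Votes.** With each digit, a vote is drawn and announced. It is "yes" with probability $\frac12-\epsilon(1-\alpha_0)$ under model 1, and $\frac12+\epsilon\alpha_0$ under every other model.
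2. **Step.** Put $\xi=+1$ if $u$ is null or a pad was played, and $\xi=-1$ otherwise. The next stored word is $u^\xi$. Write $x'=x(u)+\xi B^{-|u|}\in[0,1]$, and call $x'=1$ an *overflow*.
3. **Exit.** At an overflow, the DM passes to the bet with probability $c$. If $u$ is null, he is *ruined*, and receives zero forever, with probability $(c/\epsilon)B^{-|u|}$. These events are disjoint and are announced.
4. **Test.** At *end*, the test described below is run and its result is announced, whether or not there is an exit.

The DM is *truthful* if he writes $u=z$ and pads $(\#\text{yes}-\#\text{no})^+$ times. Away from zero, the position then moves up exactly when a strict majority of the votes are yes.

Words are not part of the state. They are represented through *registers*, which are hidden bits with prescribed means. For $i=1,\dots,5$, let $\mathrm{bit}_i(b)$ be the $i$th binary digit of $b$. Define $\varphi_i(\text{empty})=0$ and
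$$\varphi_i(ub)=\big(\varphi_i(u)+2+2\,\mathrm{bit}_i(b)\big)/5 .$$
A register with mean $\varphi_i(u)$ starts at 0. When $b$ is appended, it is kept with probability $1/5$, set to 1 with probability $2/5$, and set to $\mathrm{bit}_i(b)$ otherwise. We hold five such registers for each of $z,u,u^+,u^-$.

Three more registers start each round at 1. By being switched off at random, they maintain the means
$$2^{-\#\text{yes}},\qquad 2^{-\#\text{no}-\#\text{pads}},\qquad B^{-|u|}.$$
The last one implements ruin. At the close of a round, the registers of $u^\xi$ become those of $z$, and the others are reset.

**The test** uses six pairs of registers: the five corresponding pairs for $z$ and $u$, and the two vote registers. The sixth pair is replaced by $(0,0)$ if no pad was played. All six are replaced by $(0,0)$ if $u$ is null.

One of the six pairs, say $(X,Y)$, and a candidate $\vartheta\in\Theta$ are chosen uniformly, and these choices are announced. A hidden fair coin sets $Z=X$ or $Z=1-Y$. The announced result is
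$$Z+\mathbb 1\{\theta=\vartheta\}\pmod 2 .$$
The *discrepancy* $\Delta$ of the round is the largest value of $|\mathbb EX-\mathbb EY|$ among the six pairs.

In this phase the state consists of $\theta$, the 23 registers, two carry flags, a pad flag, and the last announcement, which serves as the observation. The APOMDP is therefore finite. It is $\epsilon$-tight because the model affects only the votes and the record.

Given the public history, the registers are independent of each other and of $\theta$. Indeed, they are updated by separate random draws, and any register that influences an announcement is then discarded.

### 4.3. Why misreporting does not pay

**Lemma 3** *(Leakage).* *Let $p$ and $p'$ be the beliefs about $\theta$ before and after a test. If $\Delta=0$, then $p'=p$. In general,*
$$Q(p)-\mathbb EQ(p')\ge\frac{2\,Q(p)^2}{3|\Theta|^2}\,\Delta^2 .$$

To measure the gain from a misreport, define $\chi$ as follows. If $z$ is null, $\chi=0$. Otherwise, $\chi=+1$ if the round has at least $|z|$ votes and a strict majority of the first $|z|$ are yes, and $\chi=-1$ if not. Let $y=x(z)+\chi B^{-|z|}$, and note that $y\ge0$.

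**Lemma 4** *(Gain from misreporting).* *In every completed round,*
$$x'\le y+50\Delta^2+B^{-|u|}\,\mathbb 1\{u\text{ is null}\}.$$

Both the leakage and the gain are quadratic in $\Delta$. This is why the base exceeds $5^2$. Altering the $j$th most significant digit moves the position by about $32^{-j}$, but moves some register by about $5^{-j}$. One fixed $c$ thus deters misreports of every size, however long the words are.

A patient DM can therefore choose a very fine counter. At $\alpha_0$ it has no upward drift, and he cannot pass with appreciable probability without learning the secret. Just below $\alpha_0$ the drift is positive, and he passes in time of order $(\alpha_0-\alpha)^{-2}$.

## 5. Robustness under convexity

**Theorem 2** *(Convexity lowers the exponent).* *For each $n$ there is a constant $C_n$ with the following property. Consider any APOMDP with $n$ states, any $\beta$, and $0<\alpha_1<\alpha_2<1$. If $v(\cdot,\alpha)$ is convex for every $\alpha\in[\alpha_1,\alpha_2]$, then for every $\pi$,*
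$$v(\pi,\alpha_1)-v(\pi,\alpha_2)\le C_n\,(1-\beta)^{-\frac12+\frac1{100n}}\,(\operatorname{logit}\alpha_2-\operatorname{logit}\alpha_1).$$

The constant does not depend on the kernels or on the numbers of actions, observations and models.

The hypothesis holds in two notable cases. The first is a cloud whose worst-case model is independent of the belief at every horizon, the BIWC condition. The finite-horizon values are then convex and converge uniformly to $V_\infty$ (Saghafian, 2018, Propositions 1 and 2). The second is a cloud of two models with $\alpha\le1/2$, where
$$I_\alpha(q)=\alpha(q_1+q_2)+(1-2\alpha)\max\{q_1,q_2\}$$
is convex and monotone, so that value iteration preserves convexity.

In both cases, the change in value across a window of width $K\sqrt{1-\beta}$ tends to zero. Hence the condition on $|\mathscr M|$ in Theorem 1 is necessary, and no BIWC cloud has such a threshold.

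Convexity does not, however, restore the bound for observed states.

**Proposition 3** *(A convex lower bound).* *For every $\epsilon\in(0,1/6)$ and every $\beta$, there are an APOMDP with twelve states and two models, and a belief $\pi_0$, such that $v(\pi_0,\frac12)\le\frac12+\epsilon$ and*
$$v(\pi_0,\alpha)\ge1-2\epsilon\qquad\text{if }\ 0\le\alpha\le\tfrac12-2\epsilon^{-3/2}(1-\beta)^{1/4}.$$

Unlike in Theorem 1, the transitions here depend on $\beta$.

## 6. Concluding remarks

In the worst case, an interior pessimism level must be known to within order $\sqrt{1-\beta}$. This remains true for a fixed finite APOMDP with a tight cloud. Our example is artificial and has many states, so it limits general guarantees and does not describe typical applications. Observed states or a convex value function do give better guarantees.

We have not determined the exact exponent in the convex case. For $n\ge12$ it lies between $1/4$ and $1/2-1/(100n)$. We also do not know whether a single APOMDP with convex values, independent of $\beta$, can have polynomially growing sensitivity.

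## Appendix A. Proofs

### A.1. Proofs of Lemma 1 and Propositions 1 and 2

**Lemma 1.** Monotonicity follows by value iteration, since $I_\alpha$ is non-increasing in $\alpha$. By (1), the process
$$\lambda\sum_{s<t}\beta^s\,\pi_s\cdot g^{a_s}+\beta^tv(\pi_t,\alpha)$$
is a submartingale under $\sigma_\alpha$ and a supermartingale under $\tau_\alpha$. Let $t\to\infty$. ∎

For $\alpha<\alpha'$, Lemma 1 gives
$$0\le v(\pi,\alpha)-v(\pi,\alpha')\le J_\alpha(\sigma_\alpha,\tau_{\alpha'})-J_{\alpha'}(\sigma_\alpha,\tau_{\alpha'}).\tag{2}$$

**Proposition 1.** Fix the strategies in (2). The expected reward in period $t$, given the first $t$ coins, is a $[0,1]$-valued function that does not depend on their bias. The number of heads is sufficient for the bias, so the first inequality follows.

Let $\phi$ be the difference of the two arcsines. The Hellinger affinity of $t$ coins is $\cos^t\phi$, so $d_{TV}\le(1-\cos^{2t}\phi)^{1/2}\le\sqrt t\,|\phi|$. By Jensen's inequality, $\lambda\sum_t\beta^t\sqrt t\le\lambda^{-1/2}$.

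The same arguments apply to the value $\tilde v$ of an $H^{\alpha'}$ policy, and $\tilde v(\pi,\alpha')=v(\pi,\alpha')$. By monotonicity, the loss $v(\pi,\alpha)-\tilde v(\pi,\alpha)$ is at most $v(\pi,\alpha)-v(\pi,\alpha')$ if $\alpha<\alpha'$. Otherwise it is at most $\tilde v(\pi,\alpha')-\tilde v(\pi,\alpha)$. ∎

**Proposition 2.** The strategies in (2) induce a Markov chain on at most $n+1$ beliefs. Stop it with probability $\lambda$ in each period, and then declare a win with probability equal to the current expected reward. The probability of a win is $J$. As a function of the bias $\alpha$, every transition probability is a nonnegative combination of $\alpha$ and $1-\alpha$.

The tree formula (Freidlin and Wentzell, 1984, Chapter 6, Lemma 3.3) gives $J=P_1/(P_1+P_0)$. Each $P_i$ is a sum of products containing one transition probability out of each transient state. So $P_0$ and $P_1$ are homogeneous polynomials in $(\alpha,1-\alpha)$, with nonnegative coefficients and a common degree at most $n+1$.

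Unless $J$ is constant, it follows that $|d\operatorname{logit}J/d\operatorname{logit}\alpha|\le n+1$. Now use $J(1-J)\le1/4$ and (2). ∎

### A.2. Proof of Lemma 2

Write $I=I_{\alpha_0}$, and $I^\ell$ for its backward iterate over $\ell$ periods. These maps are monotone and positively homogeneous, and they commute with adding constants. Hence the iterate is additive over functions of disjoint consecutive blocks of periods. Also, for $q\ge0$,
$$I^\ell\Big(\prod_t q_{m_t}\Big)=I(q)^\ell,\qquad I^\ell\Big(-\prod_t q_{m_t}\Big)=-\big(-I(-q)\big)^\ell .\tag{3}$$

For $i=1,2$ let $q^i_m=\mathbb 1\{m\ne i\}-b$, with $b$ slightly above $1-\alpha_0$. Then $I(q^1)=I(q^2)<0$. Moreover, $I(q^1+q^2)$ equals $2-\alpha_0-2b$ if $|\mathscr M|\ge3$, and $1-2b$ if $|\mathscr M|=2$. In either case it is positive.

For a block of $\ell$ periods, let $\Sigma(q)$ be the sum of $q_m$ over the recorded models. Probabilities below are conditional on the sequence of models. For $s>0$,
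$$\Pr\{\Sigma(q)>0\}\le\prod_t\big(1-\epsilon+\epsilon e^{sq_{m_t}}\big),\qquad \Pr\{\Sigma(q)\le0\}\le\prod_t\big(1-\epsilon+\epsilon e^{-sq_{m_t}}\big).$$
The corresponding bases in (3) are $1+\epsilon sI(q)+O(s^2)$ and $1-\epsilon sI(q)+O(s^2)$. Taking $s$ small, we obtain, as $\ell\to\infty$,
$$I^\ell\big(\Pr\{\Sigma(q^i)>0\}\big)\to0,\qquad I^\ell\big(-\Pr\{\Sigma(q^1+q^2)\le0\}\big)\to0 .$$

Choose $r$ with $2^{-r}\le\epsilon/2$, and then $\ell$ so that these quantities are within $\epsilon/(2r)$ of zero. Let $d=r\ell$ and $\Theta=\{1,2\}^r$. Set $G=1$ exactly when $\Sigma(q^{\theta_j})>0$ in some block $j$.

If $\theta$ is known, the union bound and additivity give $\Gamma_{\alpha_0}\le\epsilon/2$. For general $p$, comparison with the likeliest secret gives
$$\Gamma_{\alpha_0}(p)\le\epsilon/2+1-\max_\theta p_\theta\le\epsilon+Q(p).$$

If $\Sigma(q^1+q^2)>0$ in every block, a uniform secret wins with probability at least $1-2^{-r}$. So, for uniform $p$,
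$$\mathbb E[G\mid m_1,\dots,m_d]\ge1-2^{-r}-\sum_j\Pr\{\Sigma(q^1+q^2)\le0\text{ in block }j\}.$$
Additivity gives $\Gamma_{\alpha_0}(\mathrm{uniform})\ge1-\epsilon$. Finally, $\Gamma_\alpha$ is non-increasing in $\alpha$. ∎

### A.3. Proofs of Lemmas 3 and 4

**Lemma 3.** Suppose the selected pair has $\mathbb EX-\mathbb EY=D$. The result equals 1 with probability $(1+D)/2$ if $\theta\ne\vartheta$, and $(1-D)/2$ if $\theta=\vartheta$. It is uninformative when $D=0$.

In general, Bayes' rule gives $\mathbb E|p'_\vartheta-p_\vartheta|=2|D|\,p_\vartheta(1-p_\vartheta)$. Thus, for this pair and candidate,
$$Q(p)-\mathbb EQ(p')=\sum_\theta\operatorname{Var}(p'_\theta)\ge4D^2p_\vartheta^2(1-p_\vartheta)^2 .$$
Since $\sum_\vartheta p_\vartheta(1-p_\vartheta)=Q(p)$, the average over $\vartheta$ is at least $4D^2Q(p)^2/|\Theta|^2$. A pair with $|D|=\Delta$ is selected with probability at least $1/6$. ∎

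**Lemma 4.** If $u$ is null, then $x'=B^{-|u|}$ and $y\ge0$. Assume from now on that $u$ is not null.

Suppose $u\ne z$. Let their longest common suffix have length $j$ and position $x_0$. Then $x'\le x_0+B^{-j}$ and $y\ge x_0-B^{-j}$.

Delete this suffix from both words. If one remainder is empty, its $\varphi_1$ is 0, while that of the other is at least $2/5$. Otherwise their last digits differ in some bit $i$, so one $\varphi_i$ lies in $[2/5,3/5]$ and the other in $[4/5,1]$. Restoring each common digit divides the difference by 5. Hence $\Delta\ge5^{-j-1}$, and
$$x'-y\le2B^{-j}\le2\cdot25^{-j}\le50\Delta^2 .$$

Suppose instead that $u=z$, with length $k$. Then $x'\le y$ unless $\xi=+1$ and $\chi=-1$. In that case a pad was played and $\#\text{yes}\le\#\text{no}$. So $\Delta\ge2^{-\#\text{yes}-1}\ge2^{-k-1}$, and $x'-y=2B^{-k}\le8\Delta^2$. ∎

### A.4. Proof of Theorem 1

**Upper bound.** By monotonicity, take $\alpha=\alpha_0$. Let the adversary choose model 1 during the counting phase and play optimally in the bet. Let $\sigma$ be arbitrary.

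Each vote is yes with conditional probability at most $1/2$. The votes are thus dominated by independent fair bits. Given the history at the start of a round, we therefore have $\mathbb E\chi\le0$ and $\mathbb Ey\le x(z)$.

Let $p_i$ be the belief about $\theta$ after round $i$, and $x_i$ the position of the stored word. After an exit, or if a round never ends, freeze $p_i$ and set $x_i=0$. By Lemma 3, $Q(p_i)$ is a supermartingale. Let $\nu$ be the first $i$ with $Q(p_i)<\epsilon$. By Lemma 2 and optional stopping, passes in rounds after $\nu$ contribute at most $2\epsilon$ to the payoff.

Now condition on the start of a round $i\le\nu$, and set $x'=\Delta=0$ if the round never ends. An overflow has $x'=1$ and $x_i=0$, and in every other case $x_i\le x'$. Lemmas 4 and 3 and the choice of $c$ give
$$\begin{aligned}
\Pr\{\text{pass in round }i\}+c\,\mathbb Ex_i&\le c\,\mathbb Ex'\\
&\le c\,x_{i-1}+50c\,\mathbb E\Delta^2+\epsilon\Pr\{\text{ruin in round }i\}\\
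&\le c\,x_{i-1}+\epsilon\,\mathbb E\big[Q(p_{i-1})-Q(p_i)\big]+\epsilon\Pr\{\text{ruin in round }i\}.
\end{aligned}$$
Take expectations and sum over $i\le\nu$. Since the initial position is zero, the probability of passing by round $\nu$ is at most $2\epsilon$. By Lemma 1, $v(\pi_0,\alpha_0)\le4\epsilon$.

**Lower bound.** Let $\alpha=\alpha_0-w/(2\epsilon)\ge0$ with $w>0$ small. For odd $k$ put $N=B^k$ and $\mu=w\sqrt k/3$. Choose the least odd $k$ with $N\mu\ge2/\epsilon^2$. There is $w_0\in(0,1)$ such that, for $w\le w_0$,
$$k\ge3,\qquad kw^2\le1,\qquad N\mu\le4B^2/\epsilon^2 .$$
The last inequality follows from the minimality of $k$.

The DM writes the null word of length $k$ in the first round, without pads, and is truthful afterwards. The ally chooses model 2 during the counting phase and plays optimally in the bet. Then $\Delta=0$ in every round, so the belief about $\theta$ stays uniform. Whatever the adversary does, each vote is yes with conditional probability at least $(1+w)/2$.

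Write $k=2j+1$. For $q\in[\frac12,\frac{1+w}2]$,
$$\frac{d}{dq}\Pr\{\mathrm{Bin}(k,q)>j\}=k\binom{2j}{j}\big(q(1-q)\big)^j\ge\frac{k\,(1-w^2)^j}{\sqrt{2k}}\ge\frac{\sqrt k}{3}.$$
So every step equals $+1$ with conditional probability at least $(1+\mu)/2$.

Let $Y$, $Y_0$ and $Y_1$ count all rounds, rounds with a null written word, and overflows. We have $c\,\mathbb EY_1=\Pr\{\text{pass}\}\le1$. Every partial sum of the steps is at most $N(Y_1+1)$, so optional stopping and monotone convergence give
$$\mu\,\mathbb EY\le2N/c .$$
In particular, the counting phase ends almost surely.

A null round avoids ruin with probability at least $1/2$ and leaves the position at $1/N$. While the position $x$ is interior, $\big(\frac{1-\mu}{1+\mu}\big)^{Nx}$ is a supermartingale. An overflow therefore precedes the return to zero with probability at least $\frac{2\mu}{1+\mu}\ge\mu$. Thus $\mathbb EY_1\ge\mu\,\mathbb EY_0/2$, and
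$$\Pr\{\text{ruin}\}=\frac{c}{\epsilon N}\,\mathbb EY_0\le\frac{2}{\epsilon N\mu}\le\epsilon .$$

A round lasts at most $3k$ periods. The expected duration of the counting phase is therefore at most
$$\frac{6kN}{c\mu}=\frac{54\,N\mu}{c\,w^2}\le\frac{C}{w^2},\qquad C=\frac{216B^2}{c\,\epsilon^2}.$$
Lemmas 1 and 2 and the inequality $\beta^t\ge1-\lambda t$ give
$$v(\pi_0,\alpha)\ge1-2\epsilon-\lambda(C+d)/w^2 .$$

Take $w=\sqrt{(C+d)\lambda/\epsilon}$ and $K=\sqrt{(C+d)/\epsilon}\,\max\{1/w_0,\,1/(2\epsilon)\}$. If $K\sqrt\lambda\le\alpha_0$, then $w\le w_0$ and $w/(2\epsilon)\le K\sqrt\lambda$. So $v(\pi_0,\alpha)\ge1-3\epsilon$ at a level $\alpha\ge\alpha_0-K\sqrt\lambda$, and monotonicity completes the proof. ∎

### A.5. Proof of Theorem 2

We bound the derivative in $\alpha$ by the correlation between the coins and a martingale. We then use convexity to confine the part of the martingale that responds to the coins to a small set. Constants in $O(\cdot)$ depend only on $n$. Fix $\alpha\in(\alpha_1,\alpha_2)$, a belief $\pi_0$ and a horizon $\bar t$, and let $\Lambda=1/\lambda$.

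**Step 1: Supporting vectors.** Let
$$\mathscr F=\{f\in[0,1]^n:\ x\cdot f\le v(x,\alpha)\text{ for all beliefs }x\}.$$
Extend $v(\cdot,\alpha)$ homogeneously to $\mathbb R^n_+$. Value iteration from zero shows that $0\le v(x+x')-v(x)\le\|x'\|_1$ for $x,x'\ge0$. The extension is convex, so its subgradients at interior points lie in $\mathscr F$. By compactness, every belief $\pi$ has a *supporting vector* $f\in\mathscr F$, with $\pi\cdot f=v(\pi,\alpha)$.

**Step 2: The derivative.** Take $\alpha'\uparrow\alpha$ along a sequence on which $[v(\pi_0,\alpha')-v(\pi_0,\alpha)]/(\alpha-\alpha')$ tends to its upper limit $D$. Only finitely many beliefs are reachable in $\bar t$ periods. Along a subsequence, $\sigma_{\alpha'}$ therefore prescribes a fixed action $a$ and a fixed ally's model $m^+$ at each of them. By continuity, these choices are optimal at $\alpha$. For this action put
$$\mathrm{gap}(\pi)=\max_mh(\pi,a,m,\alpha)-\min_mh(\pi,a,m,\alpha).$$

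We define supporting vectors $f_t[\pi]$ backward in time, starting from arbitrary ones at $\bar t$. Given $f_{t+1}$, set
$$\ell_m(i)=\sum_{j,o}p^a_{ij}(m)\,r^a_{jo}(m)\,f_{t+1}[T(\pi,a,o,m)](j),$$
using any member of $\mathscr F$ for observations of probability zero. Then $x\cdot\ell_m\le h(x,a,m,\alpha)$ for all beliefs $x$, with equality at $\pi$. By (1),
$$v(x,\alpha)\ge\min_m\ x\cdot\big[\lambda g^a+\beta\alpha\ell_m+\beta(1-\alpha)\ell_{m^+}\big]\qquad\text{for all }x .$$
Since $v(\cdot,\alpha)$ is convex and continuous, the minimax theorem provides a distribution $\mu$ on $\mathscr M$ such that
$$f_t[\pi]:=\lambda g^a+\beta\alpha\sum_m\mu_m\ell_m+\beta(1-\alpha)\ell_{m^+}\ \in\ \mathscr F .\tag{4}$$
Evaluating at $\pi$ shows that $f_t[\pi]$ is supporting and that $\mu$ charges only minimizers of $h$. Let the adversary publicly draw his model from $\mu$.

Now compare (1) at $\alpha'$ and at $\alpha$. The difference $U=v(\cdot,\alpha')-v(\cdot,\alpha)$ satisfies
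$$U(\pi_t)\le\beta(\alpha-\alpha')\,\mathrm{gap}(\pi_t)+\beta\,\mathbb E_{\alpha'}[U(\pi_{t+1})\mid\pi_t].$$
Also $\|U\|_\infty\le\Lambda(\alpha-\alpha')$ by contraction. Iterating and letting $\alpha'\uparrow\alpha$ gives
$$D\le\mathbb E_\alpha\sum_{t<\bar t}\beta^{t+1}\mathrm{gap}(\pi_t)+\Lambda\beta^{\bar t}.\tag{5}$$

**Step 3: A martingale.** Use these strategies with bias $\alpha$, and publicly stop play with probability $\lambda$ in each period. While play continues, let $M_t=f_t[\pi_t](S_t)$, where $S_t$ is the hidden state. If play stops in period $t$, freeze $M$ at $g^{a_t}(S_t)$ from time $t+1$ on. By (4), $M$ is a $[0,1]$-valued martingale for the full history.

Write $\mathbb E_t$ and $\Pr_t$ for conditioning on the public history. Let $\kappa_{t+1}$ be the indicator that the ally wins the coin in period $t$, minus $1-\alpha$. It has mean zero and is independent of the full past. While play continues,
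$$\gamma_t:=\mathbb E_t[\kappa_{t+1}M_{t+1}]=\alpha(1-\alpha)\beta\,\mathrm{gap}(\pi_t).$$
Set $\gamma_t=0$ afterwards. It suffices to prove, uniformly in $\bar t$, that
$$\mathbb E\sum_{t<\bar t}\gamma_t=O\big(\Lambda^{\frac12-\frac1{100n}}\big).\tag{6}$$
Indeed, (5) then bounds $\alpha(1-\alpha)D$ by the same quantity. Since $v$ is Lipschitz in $\alpha$, integration gives the theorem.

**Step 4: An empty scale.** Let $\rho=\Lambda^{-1/(40n)}$. We may assume $\rho\le1/(2n)$, since otherwise $\Lambda=O(1)$ and (6) is trivial. Consider the $2n$ bands $(\rho^{5l},\rho^{5l-5})$ for $l=1,\dots,2n$.

Each nonzero distance between entries of a vector $f$ lies in $[b,nb]$, where $b$ is one of the at most $n-1$ spacings between its ordered entries. Such an interval meets at most two bands. So, at every time, some band contains no distance between entries of $f_t[\pi_t]$.

Fix a band and write it as $(\delta\rho,r)$, where $r=\delta\rho^{-4}$ and $\delta\ge\Lambda^{-1/4}$. Call $t<\bar t$ *good* if play has not stopped and this band contains no such distance. It suffices to prove (6) for the sum over good times.

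**Step 5: Windows.** For $s\le t$ let $F^s_t(x)=\Pr_t\{M_s\le x\}$. The first *window* opens at the first good time $s$. It closes at the first time $e>s$ at which $e=\bar t$, or
$$\mathbb E_e(M_e-M_s)^2>\delta^2,\qquad\text{or}\qquad\int_0^1(F^s_e-F^s_s)^2>\delta .\tag{7}$$
The next window opens at the first good time at or after $e$, and so on. Every good time lies in some window $[s,e)$. Let $W$ be the number of windows.

Their endpoints cut $[0,\bar t]$ into at most $2W+1$ intervals. The expected squared increments of $M$ over these intervals sum to at most 1. By Cauchy–Schwarz, the expected absolute increments sum to at most $\sqrt{2\mathbb EW+1}$.

For each such interval $[s,t]$, we have $F^s_s=\mathbb E_sF^s_t$ and $\int|F^s_t-F^t_t|\le\mathbb E_t|M_t-M_s|$. Therefore
$$\mathbb E\!\int(F^s_t-F^s_s)^2=\mathbb E\!\int(F^s_t)^2-\mathbb E\!\int(F^s_s)^2\le\mathbb E\!\int(F^t_t)^2-\mathbb E\!\int(F^s_s)^2+2\,\mathbb E|M_t-M_s| .$$
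The integrals on the right telescope. Counting windows by the reason they close,
$$\mathbb EW\le1+\delta^{-2}+\delta^{-1}\big(1+2\sqrt{2\mathbb EW+1}\big).$$
Hence $\mathbb EW=O(\delta^{-2})$, and
$$\mathbb E\sum_{\text{windows}}|M_e-M_s|=O(1/\delta).\tag{8}$$

**Step 6: Confinement.** Fix a public history at which a window opens, at time $s$. For $t\ge s$ let $R_t=\mathbb E_t[M_t-M_s]$. This is a public martingale with $R_s=0$. Put $L=\big(n(2+\log_2\frac1\delta)\big)^n$.

*Claim. There is a set of at most $L$ points, determined at time $s$, such that $R_t$ is within $O(\delta\rho)$ of it at every good $t\in[s,e)$.*

Since $s$ is good and $2\delta\rho<r$, the entries of $f_s[\pi_s]$ form classes of diameter at most $\delta\rho$, at mutual distance at least $r$. Choose one entry from each class as its *anchor*. Let $\psi(x)$ be the anchor nearest to $x$, with ties broken in a fixed way.

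At a good $t\in[s,e)$, write $\pi=\pi_t$, $f=f_t[\pi_t]$ and $y_i=f_i-\psi(f_i)$. Neither inequality in (7) holds at $t$, so $\mathbb E_t(M_t-\psi(M_s))^2\le4\delta^2$. Consequently
$$\sum_i\pi_iy_i^2\le4\delta^2,\qquad\mathbb E_t\big(\psi(M_t)-\psi(M_s)\big)^2\le16\delta^2 .$$
Distinct anchors are at least $r$ apart. So $\mathbb E_t|\psi(M_t)-\psi(M_s)|\le16\delta\rho^4$ and $\Pr_t\{\psi(M_t)\ne\psi(M_s)\}\le16\rho^8$.

Also, $F^s_t-F^s_s$ is constant between consecutive classes, so its absolute value there is at most $\sqrt{\delta/r}=\rho^2$. For an anchor $b$, let $\pi(b)$ be the mass of the states with $\psi(f_i)=b$. We obtain
$$R_t=\pi\cdot y+O(\delta\rho),\qquad\pi(b)=\Pr\nolimits_s\{\psi(M_s)=b\}+O(\rho^2).\tag{9}$$

Define the *type* of this history as the list of the pairs
$$\big(\psi(f_i),\ \lfloor\log_2(1+|y_i|/\delta)\rfloor\big),\qquad i=1,\dots,n .$$
There are at most $L$ types. Consider two histories of the same type, possibly at different times or on different branches, and mark the second with primes. Then $|y_i|\le\delta+2|y_i'|$, so $\sum_i\pi'_iy_i^2=O(\delta^2)$.

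Because $f\in\mathscr F$ and $f'$ is supporting at $\pi'$, we have $\pi'\cdot f\le\pi'\cdot f'$. The anchors agree, so
$$\pi\cdot y-\pi'\cdot y'\le(\pi-\pi')\cdot y .\tag{10}$$

For each anchor $b$ in use, let $\bar y_b$ be the $y_i$ of least absolute value with $\psi(f_i)=b$. For any such $i$, the number $|y_i-\bar y_b|$ is a distance between entries of $f$, and it is at most $2|y_i|$. Goodness therefore gives $|y_i-\bar y_b|\le\delta\rho+4y_i^2/r$. Hence
$$(\pi-\pi')\cdot y=\sum_b\bar y_b\big(\pi(b)-\pi'(b)\big)+O(\delta\rho).$$
By Cauchy–Schwarz and (9), the sum is at most
$$\Big(\sum_b\bar y_b^2\big(\pi(b)+\pi'(b)\big)\Big)^{1/2}\Big(\sum_b|\pi(b)-\pi'(b)|\Big)^{1/2}=O(\delta\rho).$$
By (9), (10) and symmetry, $|R-R'|=O(\delta\rho)$. Choosing one value of $R$ for each type proves the claim.

**Step 7: Summation.** Let $\eta$ be the radius in the claim, a constant multiple of $\delta\rho$. For each of its points $z$, the function $\Phi(x)=\sqrt{\eta^2+(x-z)^2}$ is convex and 1-Lipschitz. For $|x-z|\le\eta$ it satisfies
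$$\Phi(x+u)-\Phi(x)-\Phi'(x)u\ge\omega(u)/23,\qquad\omega(u):=\min\{u^2/\eta,\,|u|\}.$$
This holds for $|u|\le\eta$ because $\Phi''\ge5^{-3/2}/\eta$ within $2\eta$ of $z$. It extends to larger $|u|$ by convexity.

Apply this to the increments $u_t=R_{t+1}-R_t$. The linear terms have mean zero, and $\mathbb E_s[\Phi(R_e)-\Phi(R_s)]\le\mathbb E_s|M_e-M_s|$. Summing over the points and the windows, and using (8),
$$\mathbb E\sum_{t\text{ good}}\omega(u_t)=O(L/\delta).$$

Since $\kappa_{t+1}$ is public and independent of the past, $\gamma_t=\mathbb E_t[\kappa_{t+1}u_t]\le\mathbb E_t|u_t|$. For every $\zeta>0$ we have $|u|\le\zeta+(1+\eta/\zeta)\,\omega(u)$. The expected number of good times is at most $\Lambda$. Taking $\zeta=\sqrt{\rho/\Lambda}$ gives
$$\mathbb E\sum_{t\text{ good}}\gamma_t=O\Big(L\big(\sqrt{\rho\Lambda}+1/\delta\big)\Big)=O\Big((\log\Lambda)^n\,\Lambda^{\frac12-\frac1{80n}}\Big).$$
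Summing over the $2n$ bands proves (6). ∎

### A.6. Proof of Proposition 3

The state consists of a fixed sign $\theta$, a sign $X$, and the last observation, which is a sign or a blank. Initially $\theta$ and $X$ are independent and uniform. The action is a guess of $\theta$ and earns 1 if correct. The models are $m=\pm1$.

Let $\delta=\epsilon\sqrt\lambda$. In each period, with probability $\delta$, $X$ is set to $m$. With a further probability $\delta$, the product $\theta X$ is announced and $X$ is redrawn uniformly. Otherwise $X$ is unchanged. The observation is blank when there is no announcement.

At $\alpha=1/2$, $I_\alpha$ is the average. So $v$ is the value of the problem in which the models are independent fair signs seen by the DM. Condition on the models and the announcement times. The values of $X$ used in announcements are then independent, with means of the form
$$y=\sum_j\delta'(1-\delta')^j\,m_{t-1-j},\qquad\delta'=\frac{\delta}{1-\delta},$$
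where the sum runs back to the previous announcement or to the start. Thus $\mathbb Ey^2\le\delta'\le2\delta$.

Given $\theta$, the relative entropy of an announcement from a fair sign is at most $y^2$. The mutual information between $\theta$ and the history up to time $t$ is therefore at most $2\delta^2t$. By Pinsker's inequality, the guess at time $t$ is correct with probability at most $\frac12+\delta\sqrt t$. Hence $v(\pi_0,\frac12)\le\frac12+\epsilon$.

At $\alpha=\frac12-w$, we have $I_\alpha(q)\ge(1-\alpha)q_{+1}+\alpha q_{-1}$. So $v$ is at least the value with independent models of mean $2w$. The values of $X$ used in announcements are then independent with mean $w$.

By Chebyshev's inequality, the majority of the first $\lceil1/(\epsilon w^2)\rceil$ announcements equals $\theta$ with probability at least $1-\epsilon$. These arrive in expected time at most $2/(\epsilon w^2\delta)$. Therefore
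$$v(\pi_0,\alpha)\ge1-\epsilon-\frac{2\sqrt\lambda}{\epsilon^2w^2}\ge1-2\epsilon$$
whenever $w\ge2\epsilon^{-3/2}\lambda^{1/4}$. ∎
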